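\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Kinetic and mean-field equations for action potential with unbounded degrees: sharp uniqueness conditions and breakdown at a Hopf threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Boltzmann-type description of action potential dynamics due to Conte, Groppi and Tosin is studied for nonlinear FitzHugh--Nagumo rules and for the kernel $G(c,c_*)=cc_*$ of an uncorrelated network. For small interactions it reduces to a mean-field equation in which each neuron evolves at a speed proportional to its degree. We prove that this equation can lose uniqueness in finite time, from an open set of initial data. Suppose that the degree distribution has a power tail with any exponent $\alpha>3$, and that a single neuron passes from a globally attracting rest state to firing through a supercritical Hopf bifurcation. Then every solution that starts below the firing threshold and reaches it transversally is unique up to that time, and has a continuum of continuations with different average membrane potentials. We also characterize the degree distributions of finite mean for which uniqueness holds for all rules and data, both for the mean-field and for the kinetic equation. The two conditions are different: lognormal distributions and power laws with $\alpha\ge3$ satisfy the kinetic condition and violate the mean-field one.
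\end{abstract}

\section{Introduction}\label{sec:intro}
The synapses of a brain region are too many to be modeled individually. Kinetic theory replaces them with the distribution $g$ of the neuron degrees and a kernel $G(c,c_*)$, which sets the rate of interaction between neurons of degrees $c$ and $c_*$. Conte, Groppi and Tosin \cite{CGT} used this idea to pass from binary exchanges of membrane potential to macroscopic equations for the action potential. They treated a linear interaction rule with $G=1$, and left open the derivation and analysis of the aggregate dynamics for other kernels and for nonlinear rules. The kernel $G=c_*$ was later considered in \cite{BCG}, for a linear rule and bounded degrees. The kernel of an uncorrelated network is $G=cc_*$ \cite{NRT}, and the degree distributions of interest often have power tails \cite{Tosin}. In this case the moment equations do not close, and the first question is whether the model determines the average membrane potential at all.

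Existing results do not answer this question. Kinetic FitzHugh--Nagumo equations have been analyzed when all neurons share the same time scale \cite{MQT,CFF}. Dobrushin's mean-field theory \cite{Dobrushin} has been extended to very general networks, under a uniform bound on the normalized degrees \cite{JPS}. Power-law graphs are covered in \cite{KM}, but there the interaction is a linear diffusion. The known obstruction caused by hubs is an infinite variance of the degrees, which makes spreading processes explosive \cite{BBPV,BHH}. This suggests that a power law with exponent $\alpha>3$ should be harmless.

In this paper we show that it is not. A particular feature of the model in \cite{CGT} is that a neuron changes its state only when it interacts, so that its degree multiplies its whole vector field. For FitzHugh--Nagumo rules, $G=cc_*$, and compactly supported initial states, we prove the following results.
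\begin{itemize}
\item Let $g$ have a power tail with $\alpha>3$, and let the neuron pass from global rest to firing through a supercritical Hopf bifurcation. If a solution of the mean-field equation starts below the threshold and reaches it transversally, then uniqueness holds until the crossing and fails immediately afterwards (Theorem \ref{thm:main}). This occurs with a constant external current, for an open set of data that includes smooth densities independent of the degree. Every continuation is a limit of kinetic solutions, and of finite networks, under vanishing perturbations of the current (Proposition \ref{prop:limits}).
\item For an arbitrary $g$ of unit mean, the mean-field equation has a unique solution for all rules and data if and only if
\[
\int_1^\infty\log\frac{1}{\Pi(R)}\,\frac{dR}{R^2}=\infty,\qquad \Pi(R):=\int_{[R,\infty)}c\,g(dc)
\]
(Theorem \ref{thm:mf}). This admits exponential tails, and excludes stretched exponential, lognormal and power tails.
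\item The kinetic equation has its own necessary and sufficient condition, which for power tails reads $\alpha\ge3$ (Theorem \ref{thm:kin}).
\end{itemize}

The first result combines two mechanisms. A hub sees the mean field as a slowly varying input, and a slow analytic passage through a Hopf bifurcation leaves a system near its unstable equilibrium for some time. This delay is due to Shishkova and Neishtadt \cite{Shishkova,Neishtadt}, and was studied for a single FitzHugh--Nagumo neuron in \cite{BER,Su}. We adapt the complex-time method of that theory to a self-consistent input. Once the hubs are in this position, firing can descend from infinite degree in finite time. The cascade is of the type proposed by Lorenz for flows with many scales \cite{Lorenz}. The sufficiency part of Theorem \ref{thm:mf} is an Osgood argument in the manner of Yudovich \cite{Yudovich}, and Theorem \ref{thm:kin} is a version, for this model, of the explosion of branching processes \cite{ADGO,BHH}. To our knowledge, Theorem \ref{thm:main} and the characterization in Theorem \ref{thm:mf} have no counterpart in the literature on networked systems.

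Section \ref{sec:model} introduces the two equations. Section \ref{sec:rule} describes the firing threshold and proves uniqueness below it. The loss of uniqueness is proved in Section \ref{sec:loss}, and the sharp conditions on $g$ in Section \ref{sec:sharp}. Section \ref{sec:discussion} discusses the scope of the results.

\section{Model set up}\label{sec:model}
A neuron has a state $x=(v,w)$, made of its membrane potential and recovery variable, and a fixed degree $c>0$. The degree distribution $g$ is a probability measure on $(0,\infty)$ with finite mean, normalized to $1$. Throughout, $G(c,c_*)=cc_*$. The degree of an interaction partner then has law $\pi(dc):=c\,g(dc)$, and we set
\[
\Pi(R):=\pi([R,\infty)),\qquad \Psi(s):=\int\min\{1,cs\}\,\pi(dc).
\]
Note that $\Psi(s)\to0$ as $s\to0$. We say that $g$ has a \emph{power tail with exponent} $\alpha>2$ if $R^{\alpha-1}g([R,\infty))$ has a finite positive limit. In that case
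\begin{equation}\label{eq:tail}
\Pi(R)\sim C_0R^{-\beta},\qquad \beta:=\alpha-2,\quad C_0>0.
\end{equation}

After an interaction with a neuron in state $x_*=(v_*,w_*)$, the new state is
\begin{equation}\label{eq:rule}
v'=v+h\big[i_{ext}+F(v)+(v_*-v)-w\big],\qquad w'=w+h(v-aw),
\end{equation}
where $h>0$ is the size of the interaction. The rule of \cite{CGT} has $h=1$ and $F(v)=\gamma(\bar v-v)$. We take $F$ of FitzHugh--Nagumo type \cite{FitzHugh}.

\begin{assum}\label{as:rule}
We have $a>0$ and $i_{ext}\in\R$, and $F$ is a polynomial of odd degree at least $3$ with negative leading coefficient. An initial datum is a measurable family $(f_c^0)_{c>0}$ of probability measures supported in a common compact subset of $\R^2$.
\end{assum}

This assumption is in force throughout. Put
\[
n(v):=F(v)-v,\qquad A(x):=(n(v)-w,\ v-aw),\qquad e_1:=(1,0).
\]
For $|u|\le4r$ we have
\[
x\cdot(A(x)+ue_1)\le-a|x|^2+\sup_v\big(vn(v)+av^2+4r|v|\big)=-a|x|^2+O(r^{4/3}).
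\]
Hence a disc $K=\{|x|\le r\}$ of large radius is forward invariant for $A+ue_1$, and for the map $x\mapsto x+h(A(x)+ue_1)$ if $h\le h_0(r)$. We fix such a disc, containing the supports of the datum and with $r>|i_{ext}|$. We always take $h\le h_0(r)$ and consider solutions supported in $K$. The letter $C$ denotes constants independent of the degree and of the state in $K$.

\subsection{Kinetic equation}
Let $f_c(t)$ be the law of the state of a neuron of degree $c$. With time rescaled by $h$, the spatially homogeneous equation of \cite{CGT} reads
\begin{equation}\label{eq:kin}
\frac{d}{dt}\int\varphi\,df_c=\frac ch\iint\big[\varphi(x')-\varphi(x)\big]f_c(dx)\,\bar f(dx_*),\qquad \bar f:=\int f_c\,\pi(dc).
\end{equation}
For a given curve $\bar f(t)$, the measure $f_c(t)$ is the law of a process that jumps at rate $c/h$, with independent partners drawn from $\bar f(t)$. Solutions are thus the fixed points of the map $\mathcal Q:\bar f\mapsto\int f_c\,\pi(dc)$.

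\subsection{Mean-field equation}
The quasi-invariant limit $h\to0$ \cite{Toscani} gives
\begin{equation}\label{eq:mf}
\partial_tf_c+c\,\nabla_x\cdot\big[(A(x)+u(t)e_1)f_c\big]=0,\qquad u(t)=i_{ext}+\int v\,d\bar f(t).
\end{equation}
When each $f_c^0$ is a Dirac mass, this is the macroscopic network system of \cite{CGT}, with nonlinearity $F$ and with the degree classes as nodes.

For a continuous input $u$, let $X_c^u(t,x)$ solve
\begin{equation}\label{eq:char}
\dot X=c\,(A(X)+u(t)e_1),\qquad X(0)=x.
\end{equation}
Write $\langle\cdot\rangle$ for integration with respect to $f_c^0(dx)\pi(dc)$. We identify a solution of \eqref{eq:mf} with its input, which is a continuous fixed point of
\[
\mathcal Tu:=i_{ext}+\langle e_1\cdot X_c^u\rangle .
\]
The average membrane potential is $V(t):=\iint v\,f_c(t,dx)\,g(dc)=\langle c^{-1}e_1\cdot X_c^u(t)\rangle$.

\begin{lemma}\label{lem:exist}
Equations \eqref{eq:kin} and \eqref{eq:mf} have global solutions. Every sequence of solutions of \eqref{eq:kin} with a fixed datum and $h\to0$ has a subsequence converging to a solution of \eqref{eq:mf}, weakly for each $c$ and $t$. If $\int c^2g(dc)<\infty$, every solution $u$ of \eqref{eq:mf} is $C^1$, and $\dot u$ has a modulus of continuity independent of the solution and of the datum in $K$.
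\end{lemma}

\begin{proof}
Trajectories stay in $K$, so $|X_c^u(t)-X_c^u(s)|\le C\min\{1,c|t-s|\}$. Thus $\mathcal Tu$ has modulus of continuity $C\Psi$. Gronwall's inequality for fixed $c$, followed by dominated convergence, shows that $\mathcal T$ is continuous in the uniform norm. Schauder's theorem gives a fixed point in $\{u\in C[0,T]:|u-i_{ext}|\le r\}$. The same argument applies to $\mathcal Q$, acting on continuous curves of probability measures on $K$ with the Kantorovich distance. In both cases, any solution on $[0,T]$ is continued globally by restarting at $T$.

The process with law $f_c^h$ has drift $c(A+u^he_1)$, where $u^h=i_{ext}+\int v\,d\bar f^h$, and a martingale part of variance at most $Chct$. Therefore the $u^h$ have the common modulus $C\Psi$, and a subsequence converges locally uniformly to some $u$. By the inequalities of Doob and Gronwall, the process converges to $X_c^u$ for each $c$. Dominated convergence gives $u=\mathcal Tu$.

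Finally, if $\int c\,\pi(dc)<\infty$ we can differentiate under the integral:
\begin{equation}\label{eq:udot}
\dot u=\big\langle c\,(e_1\cdot A(X_c^u)+u)\big\rangle .
\end{equation}
This function has modulus of continuity $Cs+C\int c\min\{1,cs\}\,\pi(dc)$.
\end{proof}

\section{Microscopic rule and firing threshold}\label{sec:rule}
We now specify the response of a single neuron to a constant input $u$.

\begin{assum}\label{as:hopf}
There is a threshold $u_H$ with the following properties.
\begin{itemize}
\item[(i)] For $u<u_H$, the field $A+ue_1$ has a linearly stable and globally attracting equilibrium $E(u)$.
\item[(ii)] At $u_H$ this branch undergoes a nondegenerate supercritical Hopf bifurcation. That is, its eigenvalues satisfy $\lambda_\pm(u_H)=\pm i\omega$ with $\omega>0$ and $\re\lambda_\pm'(u_H)>0$, and the first Lyapunov coefficient is negative.
\end{itemize}
\end{assum}

The functions $E$ and $\lambda_\pm$ are holomorphic near $u_H$. Write $v^*(u):=e_1\cdot E(u)$ and $v_H:=v^*(u_H)$. The equilibrium equation is $v^*/a-n(v^*)=u$, and the Jacobian has trace $n'(v^*)-a$ and determinant $1-an'(v^*)$. Hence
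\[
n'(v_H)=a,\qquad \omega^2=1-a^2,\qquad \re\lambda_\pm'(u_H)=\frac{n''(v_H)}{2(1/a-a)},
\]
and in particular $n''(v_H)>0$.

For $u$ slightly above $u_H$, the point $E(u)$ is a repelling focus, and a small asymptotically stable cycle attracts a punctured neighborhood of it \cite{Kuznetsov}. Let $m(u)$ be the time average of $v-v^*(u)$ on this cycle. Averaging both equations shows that $v/a-n(v)$ has average $u$. With a bar denoting the average, Taylor's formula then gives, as $u\downarrow u_H$,
\begin{equation}\label{eq:shift}
\big(1/a-n'(v^*)\big)\,m(u)=\tfrac12\big(n''(v_H)+o(1)\big)\,\overline{(v-v^*)^2}.
\end{equation}
We fix $u_1>u_H$ such that this description holds, with $m(u)>0$, for all $u\in(u_H,u_1)$.

\subsection{Equilibria and stability for the cubic rule}
The next lemma is essentially known, see \cite{Sugie}. For the value $a=0.6$ used in \cite{CGT}, it applies when $0.6<b<17/15$.

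\begin{lemma}\label{lem:cubic}
Assumption \ref{as:hopf} holds for $F(v)=(1+b)v-v^3$ if $0<a<1$ and $a<b<(1+a^2)/(2a)$.
\end{lemma}

\begin{proof}
Since $b<1/a$, the equilibrium is unique and $v^*(u)$ is increasing. It is linearly stable for $v^*<v_H:=-\sqrt{(b-a)/3}$, and the eigenvalues cross the imaginary axis transversally at $v_H$. With $y=av-w+u$, the system takes the Li\'enard form
\[
\dot v=y-\ell(v),\qquad \dot y=-k(v),\qquad \ell(v)=v^3-(b-a)v,\quad k(v)=av^3+(1-ab)v-au .
\]
The first Lyapunov coefficient has the sign of $(\ell''k''-\ell'''k')(v_H)=12a(b-a)-6(1-a^2)$, which is negative.

By the criterion of \cite{SugieHara}, a periodic orbit of this system requires two points $v_1<v_2$ with $\ell(v_1)=\ell(v_2)$ and $\int_{v_1}^{v_2}k=0$. Let $s=v_1+v_2$. The first equation gives $v_1^2+v_2^2=2(b-a)-s^2$, hence $|s|<2|v_H|$. The second becomes
\[
au=\tfrac12(1-a^2)s-\tfrac14as^3 .
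\]
The right-hand side equals $au_H$ at $s=2v_H$. It is strictly increasing for $|s|<2|v_H|$, because $2a(b-a)<1-a^2$. So there is no periodic orbit for $u\le u_H$, and (i) follows from the Poincar\'e--Bendixson theorem.
\end{proof}

\subsection{Uniqueness below the threshold}

\begin{lemma}\label{lem:below}
Let Assumption \ref{as:hopf}(i) hold. Let $u$ solve \eqref{eq:mf} with $u(0)<u_H$, and put $t_H:=\inf\{t:u(t)=u_H\}$. Every solution with the same datum coincides with $u$ up to time $t_H$. If $u$ is Lipschitz, then for each $t\in(0,t_H)$
\begin{equation}\label{eq:track}
\sup_{x\in K}|X_c^u(t,x)-E(u(t))|=O(1/c)\qquad(c\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\bar u<u_H$. In a suitable Euclidean norm, the flow is uniformly contracting on a small ball around $E(\bar u)$. By compactness of $K$, there are $\eta,L>0$ such that, for inputs within $\eta$ of $\bar u$, every trajectory of \eqref{eq:char} from $K$ enters this ball within time $L/c$ and stays there.

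Consider two such inputs $u,\tilde u$, and two trajectories that agree at time $s$. Gronwall's inequality up to time $s+L/c$, and contraction afterwards, give
\[
|X(t)-\tilde X(t)|\le C\min\{1,c(t-s)\}\sup_{[s,t]}|u-\tilde u| .
\]
If two solutions agree up to $s<t_H$, we apply this with $\bar u=u(s)$. For small $\tau$ we obtain
\[
\sup_{[s,s+\tau]}|u-\tilde u|\le C\Psi(\tau)\sup_{[s,s+\tau]}|u-\tilde u| .
\]
Since $\Psi(\tau)\to0$, they agree beyond $s$, and uniqueness follows.

For \eqref{eq:track}, take $\bar u=u(t)$ and work on a short interval ending at $t$. Inside the ball, $d=|X-E(u)|$ satisfies $\dot d\le-cd/C+C$, which gives the bound.
\end{proof}

\section{Loss of uniqueness at the firing threshold}\label{sec:loss}
We give the data supported in $K$ the weak topology of the measures $f_c^0(dx)g(dc)$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:rule} and \ref{as:hopf} hold, and let $g$ have a power tail with exponent $\alpha>3$. Consider a datum for which a solution of \eqref{eq:mf} satisfies
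\begin{equation}\label{eq:cross}
u(0)<u_H,\qquad t_H<\infty,\qquad \dot u(t_H)>0 .
\end{equation}
Then the solution is unique on $[0,t_H]$ and on no longer interval. More precisely, there are $t_1>t_H$ and a solution $u^0$, with average potential $V^0$, having the following property. For every $t_0\in(t_H,t_1)$ there is a global solution that coincides with $u^0$ on $[0,t_0]$ and satisfies
\begin{equation}\label{eq:branch}
V(t_0+t)-V^0(t_0+t)\sim\kappa\,\frac{t^{\alpha-1}}{(\log(1/t))^{\alpha-2}}\qquad(t\downarrow0)
\end{equation}
for some $\kappa=\kappa(t_0)>0$.

For every $i_{ext}$, and $K$ large enough, \eqref{eq:cross} holds on a nonempty open set of data, which includes smooth densities independent of $c$.
\end{theorem}

We first construct $u^0$, along which the hubs postpone their firing. We then show that they can start to fire at any time during this delay.

\subsection{A solution with delayed firing}

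\begin{prop}\label{prop:delay}
Let Assumption \ref{as:hopf} and \eqref{eq:cross} hold, and let $\int c^2g(dc)<\infty$. There are a solution $u^0$ and a time $t_1>t_H$ such that $u_H<u^0<u_1$ on $(t_H,t_1]$ and, for large $c$,
\begin{equation}\label{eq:delay}
|X_c^{u^0}(t,x)-E(u^0(t))|\le Cc^{-1/2},\qquad t\in[t_H,t_1],\ x\in K.
\end{equation}
\end{prop}

\begin{proof}
Shift time so that $t_H=0$, and denote the given solution by $\hat u$. Put $\gamma:=\dot{\hat u}(0)>0$ and $\nu:=\gamma\re\lambda_+'(u_H)>0$. We choose parameters in the following order: $\rho$ small, $\eps$ small, $\delta_0\le\eps$ small, $R\ge1$ large, and $\delta<\delta_0$ small. Constants $C$ do not depend on them. We require $-\delta_0$ to be later than the initial time, and $|\dot{\hat u}-\gamma|\le\eps$ on $[-\delta_0,0]$.

\emph{Step 1: a domain in complex time.} Let $\Delta$ be the convex quadrilateral with vertices
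\[
-\delta,\qquad -\frac\delta2\pm i\,\frac{\nu\delta^2}{8\omega},\qquad \frac\delta8 .
\]
Let $\mathcal U$ be the set of continuous functions $u$ on $\Delta$ that are holomorphic inside, real on the real axis, and satisfy
\[
u(-\delta)=\hat u(-\delta),\qquad |\dot u-\gamma|\le\eps .
\]
This set is nonempty, convex, and compact in the uniform norm. We extend each $u\in\mathcal U$ by $\hat u$ to real times before $-\delta$, and put $\mathcal D:=[-\delta_0,-\delta]\cup\Delta$.

On $\Delta$ we have $u(t)=u_H+\gamma t+O(\eps\delta)$ and $\im t=O(\delta^2)$. Therefore
\[
\re\lambda_+(u(t))=\nu\re t+O(\eps\delta),\qquad \im\lambda_+(u(t))=\omega+O(\delta).
\]
Join $-\delta$ to a point $t\in\Delta$ by following the lower boundary and then moving vertically upwards. The two lower edges have slopes $-\nu\delta/(4\omega)$ and $\nu\delta/(5\omega)$. On them, $\re(\lambda_+dt)/|dt|$ is at most
\[
-\frac{\nu\delta}2+\frac{\nu\delta}4+O(\eps\delta)\qquad\text{and}\qquad \frac{\nu\delta}8-\frac{\nu\delta}5+O(\eps\delta),
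\]
respectively. On the vertical part it is at most $-\omega/2$. So the path has length at most $2\delta$, and along it
\[
\re(\lambda_+dt)\le-\frac{\nu\delta}{20}\,|dt| .
\]
The same holds for nearby paths in the interior of $\Delta$. For $\lambda_-$ we use the mirror paths. On $[-\delta_0,-\delta]$ we have $\re\lambda_\pm\le-\nu|t|/2$.

Consequently $|\exp(c\int_s^t\lambda_\pm)|\le1$ whenever $s$ precedes $t$ on the corresponding path from $-\delta_0$. Along that path,
\begin{equation}\label{eq:green}
\int_{-\delta_0}^t\Big|\exp\Big(c\int_s^t\lambda_\pm\Big)\Big|\,|ds|\le\int_0^\infty e^{-c\nu s^2/4}ds+\min\Big\{2\delta,\frac{20}{c\nu\delta}\Big\}\le Cc^{-1/2}.
\end{equation}
The last bound is uniform in $\delta$, which allows us to choose $R$ before $\delta$.

\emph{Step 2: degrees $c\ge R$.} Let $S(u)$ be a holomorphic matrix diagonalizing $DA(E(u))$, and write $X=E(u)+S(u)\xi$. With $k:=-S^{-1}E'$, equation \eqref{eq:char} becomes
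\[
\dot\xi_\pm=c\lambda_\pm(u)\xi_\pm+\dot u\,k_\pm(u)+O(c|\xi|^2+|\xi|),
\]
where the remainder is holomorphic in $\xi$. Set
\[
\zeta_\pm:=\xi_\pm+\frac{\gamma k_\pm(u_H)}{c\lambda_\pm(u_H)} .
\]
This cancels the forcing up to $O(\eps)$, because $\dot u-\gamma$ and $u-u_H$ are $O(\eps)$ on $\mathcal D$. Thus $\dot\zeta_\pm=c\lambda_\pm(u)\zeta_\pm+H_\pm(t,\zeta)$, where for $|\zeta|\le\rho c^{-1/2}$
\[
|H|\le C(\eps+\rho^2+c^{-1/2}),\qquad |D_\zeta H|\le C(\rho c^{1/2}+1).
\]
By \eqref{eq:track}, $|\zeta(-\delta_0)|\le\rho c^{-1/2}/2$ for all $c\ge R$ and all initial states, if $R$ is large.

Consider the variation of constants formula on the ball $\sup|\zeta|\le\rho c^{-1/2}$ of functions that are continuous on $\mathcal D$ and holomorphic inside $\Delta$. Its integrals do not depend on the path, so each component can be estimated along its own path from Step 1. By \eqref{eq:green} and our choice of parameters, the formula defines a contraction of this ball. Hence $X_c^u$ extends holomorphically to $\Delta$, with
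\begin{equation}\label{eq:complex}
|X_c^u-E(u)|\le Cc^{-1/2}.
\end{equation}
On the real axis this extension is the real trajectory, by uniqueness for \eqref{eq:char}.

\emph{Step 3: self-consistency.} If $c<R$ and $R\delta$ is small, the local existence theorem extends $X_c^u$ holomorphically to $\Delta$, and there
\[
|\dot X_c^u(t)-\dot X_c^{\hat u}(0)|\le CR^2\delta .
\]
If $c\ge R$, both derivatives are bounded by $Cc$, thanks to \eqref{eq:complex}. Since $\gamma=\langle e_1\cdot\dot X_c^{\hat u}(0)\rangle$, we obtain
\[
\Big|\frac d{dt}\mathcal Tu-\gamma\Big|\le CR^2\delta+C\int_{[R,\infty)}c\,\pi(dc)\le\eps
\]
for $R$ large and then $\delta$ small. Also $\mathcal Tu(-\delta)=\hat u(-\delta)$. So $\mathcal T$ maps $\mathcal U$ into itself. It is continuous, by Gronwall's inequality along segments of $\Delta$ and dominated convergence.

Schauder's theorem gives a fixed point $u^0$, which solves \eqref{eq:mf} up to time $t_1=\delta/8$. By Lemma \ref{lem:below}, it agrees with $\hat u$ up to time $0$. As $|\dot u^0-\gamma|\le\eps$ and $\delta$ is small, $u_H<u^0<u_1$ on $(0,t_1]$. Estimate \eqref{eq:delay} is \eqref{eq:complex}.
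\end{proof}

\subsection{Spontaneous firing of the hubs}

\begin{prop}\label{prop:branch}
Let Assumption \ref{as:hopf} hold, and let $g$ have a power tail with exponent $\alpha>2$. Let $u^0$ be a solution with $u^0(t_0)\in(u_H,u_1)$. Suppose that
\begin{equation}\label{eq:linger}
X_c^{u^0}(t,x)\to E(u^0(t_0))\qquad\text{as }c\to\infty\text{ and }t\downarrow t_0,
\end{equation}
uniformly for $x$ in the support of $f_c^0$. Then there is a global solution that agrees with $u^0$ up to $t_0$ and satisfies \eqref{eq:branch}.
\end{prop}

\begin{proof}
Shift time so that $t_0=0$. Write $E=E(u^0(0))$, $m=m(u^0(0))>0$ and $J=DA(E)$, and let $\sigma>0$ be the real part of the eigenvalues of $J$. We use a Euclidean norm for which $J-\sigma I$ is skew-symmetric. With $C_0$ and $\beta$ from \eqref{eq:tail}, define
\[
t_c:=\frac{\beta\log c}{\sigma c},\qquad R(t):=\frac{\beta\log(1/t)}{\sigma t},\qquad \phi(t):=C_0R(t)^{-\beta},\qquad \Phi(t):=\int_0^t\phi\sim\frac{t\phi(t)}{\beta+1}.
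\]
The time $t_c$ will be the firing time of degree $c$. The function $R(t)$ is asymptotic to the inverse of $c\mapsto t_c$, and $\phi(t)\sim\Pi(R(t))$. On a short interval $(0,T]$ we have $0\le t\phi'/\phi\le\beta+1$. Hence the rescaled functions $\phi_c(s):=\phi(s/c)/\phi(1/c)$, for $c\ge1/T$, satisfy
\begin{equation}\label{eq:potter}
\phi_c(s)\le(1+s)^{\beta+1}\quad(s\le cT),\qquad \phi_c(s)\to s^\beta\quad(c\to\infty).
\end{equation}

We look for a solution $u=u^0+p$, where $p$ vanishes at negative times and belongs to
\[
\mathcal S:=\Big\{p\in C[0,T]:\ |p|\le4r\phi,\quad\Big|\int_0^tp-m\Phi(t)\Big|\le\eps\Phi(t)\ \text{ for all }t\Big\}.
\]
This set is closed and convex, and contains $m\phi$. Put $y:=X_c^{u^0+p}-X_c^{u^0}$ and $y_1:=e_1\cdot y$. The equation to be solved is $p=\langle y_1\rangle$. We have
\begin{equation}\label{eq:y}
\dot y=c(\tilde Jy+pe_1),\qquad y(0)=0,\qquad \tilde J:=\int_0^1DA(X_c^{u^0}+sy)\,ds .
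\end{equation}
All estimates below are uniform in $p\in\mathcal S$ and in the initial state.

\emph{Step 1: every hub is displaced.} Fix $L\ge1$. Since $\tilde J$ is bounded,
\begin{equation}\label{eq:early}
|y(t)|\le Ce^{CL}c\,\Phi(t)\qquad\text{for }ct\le L .
\end{equation}
Together with \eqref{eq:linger}, this shows that $\tilde J\to J$ uniformly on $[0,L/c]$ as $c\to\infty$. Rescaling \eqref{eq:y}, we find
\[
\frac{e^{-LJ}y(L/c)}{\phi(1/c)}=\int_0^Le^{-sJ}e_1\,\frac{p(s/c)}{\phi(1/c)}\,ds+o(1)=m\int_0^Ls^\beta e^{-sJ}e_1\,ds+O(\eps)+o(1).
\]
The second equality follows by integration by parts. Indeed, the primitive of $p(s/c)/\phi(1/c)-m\phi_c(s)$ is bounded by $\eps(1+s)^{\beta+2}$, and $\|e^{-sJ}\|=e^{-\sigma s}$. In particular, the term $O(\eps)$ is uniform in $L$.

As $L\to\infty$, the last integral tends to $\Gamma(\beta+1)J^{-\beta-1}e_1\ne0$. We can therefore fix $\eps$ and a constant $B>0$ such that, for each large $L$ and all sufficiently large $c$,
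\begin{equation}\label{eq:seed}
Be^{\sigma L}\phi(1/c)\le|y(L/c)|\le2Be^{\sigma L}\phi(1/c).
\end{equation}

\emph{Step 2: the firing time.} Let $\theta\in(0,1/4)$ and $\eta:=\theta\sigma/4$. By \eqref{eq:linger}, there is a small $\rho>0$ such that $\|\tilde J-J\|\le\eta$ when $|y|\le\rho$, $c$ is large and $t$ is small. In this regime
\[
(\sigma-\eta)|y|-C\phi\le\frac1c\frac{d|y|}{dt}\le(\sigma+\eta)|y|+C\phi .
\]
By \eqref{eq:potter}, the forcing after time $L/c$, discounted back to that time, is at most
\[
C\phi(1/c)\int_L^\infty e^{-\sigma(s-L)/2}(1+s)^{\beta+1}ds\le CL^{\beta+1}\phi(1/c).
\]
We fix $L$, independently of $\theta$, so that this is less than half of the lower bound in \eqref{eq:seed}. From time $L/c$ until $|y|$ first equals $\rho$, we then have
\[
C^{-1}\phi(1/c)\,e^{(\sigma-\eta)ct}\le|y(t)|\le C\phi(1/c)\,e^{(\sigma+\eta)ct}.
\]
Now $\phi(1/c)=c^{-\beta+o(1)}$ and $e^{\sigma ct_c}=c^\beta$. It follows that, for large $c$,
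\begin{equation}\label{eq:quiet}
|y(s)|\le c^{-\beta\theta/2}\qquad\text{for }s\le(1-\theta)t_c,
\end{equation}
and that $|y|$ first equals $\rho$ at a time $\tau$ with $|\tau-t_c|\le\theta t_c$.

\emph{Step 3: the contribution of a firing hub.} At time $\tau$, the perturbed trajectory lies in the annulus $\rho/2\le|x-E|\le2\rho$. For small $\rho$, this is a compact subset of the basin of the stable cycle of $A+u^0(0)e_1$. On $[0,t]$, the input differs from $u^0(0)$ by $o(1)$ as $t\to0$. By asymptotic stability, for small $t$ the trajectory enters any prescribed neighborhood of the cycle within time $O(1/c)$ and remains there. By continuous dependence, its average potential over each subsequent period is then within $\theta$ of $e_1\cdot E+m$. Using \eqref{eq:linger} for the unperturbed trajectory, we get
\[
\Big|\int_\tau^t(y_1-m)\,ds\Big|\le2\theta t+\frac{C_\theta}c\qquad\text{if }\tau\le t .
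\]
Suppose that $c>(1-\theta)R(t)$. For small $t$ we have $t_c\le2t$ and $1/c=o(t)$. Combining the last estimate with Step 2 gives
\begin{equation}\label{eq:fired}
\int_0^ty_1\,ds=m\,(t-t_c)_++O(\theta t).
\end{equation}
Here the implied constant is independent of $\theta$, provided $t$ is small enough depending on $\theta$.

\emph{Step 4: summation over the degrees.} By \eqref{eq:early}, the degrees $c\le L/t$ contribute at most $C\Psi(t)\phi(t)=o(\phi(t))$ to $\langle\sup_{[0,t]}|y|\rangle$. If $L/t<c\le(1-\theta)R(t)$, then $t\le(1-\theta)t_c$. By \eqref{eq:quiet}, these degrees contribute at most $t^{\beta\theta/2}\Pi(L/t)=o(\phi(t))$.

The remaining degrees have $\pi$-mass asymptotic to $(1-\theta)^{-\beta}\phi(t)$. They satisfy $|y_1|\le2r$ and \eqref{eq:fired}. Moreover, by Fubini's theorem,
\[
\int_{c>(1-\theta)R(t)}(t-t_c)_+\,\pi(dc)\sim\int_0^t\Pi(R(s))\,ds\sim\Phi(t).
\]
Since $\theta$ is arbitrary, as $t\to0$ we have
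\begin{equation}\label{eq:output}
|\langle y_1(t)\rangle|\le(2r+o(1))\,\phi(t),\qquad \int_0^t\langle y_1\rangle\,ds=(m+o(1))\,\Phi(t).
\end{equation}
These estimates involve $p$ only on $[0,t]$, so they do not depend on $T$. For small $T$, the map $p\mapsto\langle y_1\rangle$ therefore sends $\mathcal S$ into itself. It is continuous and compact, as in Lemma \ref{lem:exist}. Schauder's theorem gives a fixed point, and we continue the resulting solution globally.

\emph{Step 5: the average potential.} We have $V-V^0=\langle y_1/c\rangle$. By Step 4, the degrees $c>L/t$ contribute $o(t\phi(t))+O(\phi(t)/R(t))=o(\Phi(t))$. For $c\le L/t$, the ratio $y_1/(c\Phi)$ is bounded, by \eqref{eq:early}. For fixed $c$ it tends to $m$, by \eqref{eq:y} and \eqref{eq:output}. Dominated convergence gives $V-V^0\sim m\Phi$. This is \eqref{eq:branch}, with
\[
\kappa=\frac{mC_0}{\beta+1}\Big(\frac\sigma\beta\Big)^\beta.\qedhere
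\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Uniqueness on $[0,t_H]$ is Lemma \ref{lem:below}. Since $\alpha>3$, the second moment of $g$ is finite, and Proposition \ref{prop:delay} provides $u^0$ and $t_1$. Estimate \eqref{eq:delay} implies \eqref{eq:linger} at every $t_0\in(t_H,t_1)$, so Proposition \ref{prop:branch} provides the branches.

For the last assertion, let $v_0=u_H-i_{ext}$ and $w_0<F(v_0)+i_{ext}$, and let $(v_0,w_0)$ be interior to $K$. The datum $f_c^0=\delta_{(v_0,w_0)}$ has $u(0)=u_H$ and, by \eqref{eq:udot}, $\dot u(0)>0$. Both quantities are weakly continuous functions of the datum, because $\int c^2g(dc)<\infty$. By Lemma \ref{lem:exist}, for all data in a small neighborhood, $\dot u$ has a fixed positive lower bound on a fixed time interval. After shrinking this neighborhood, all its members with $u(0)<u_H$ satisfy \eqref{eq:cross}. They form an open set, which contains the smooth densities concentrated near a point $(v_0-\eps,w_0)$ with $\eps>0$ small.
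\end{proof}

\subsection{Consequences for kinetic solutions and finite networks}
Draw $N$ independent pairs $(x_i(0),c_i)$ from $f_c^0(dx)g(dc)$. With an additional current $\eps_N(t)$, the network system of \cite{CGT} for our rule is
\begin{equation}\label{eq:finite}
\dot x_i=\sum_{j=1}^NB_{ij}\big[A(x_i)+(i_{ext}+\eps_N(t)+v_j)e_1\big],\qquad B_{ij}:=\frac{c_ic_j}{\sum_kc_k}.
\end{equation}

\begin{prop}\label{prop:limits}
Let $u$ be any solution of \eqref{eq:mf}, with average potential $V$, and let $T>0$. There are currents $\eps_N$, depending on the sample, such that almost surely $\eps_N\to0$ and $N^{-1}\sum_iv_i\to V$ uniformly on $[0,T]$. There are also currents $\eps_h\to0$, uniformly on $[0,T]$, and solutions of \eqref{eq:kin} with current $i_{ext}+\eps_h$ and the same datum, whose average potentials converge uniformly to $V$.
\end{prop}

\begin{proof}
Set $x_i(t)=X_{c_i}^u(t,x_i(0))$ and $\eps_N=u-i_{ext}-\sum_jc_jv_j/\sum_jc_j$. Then \eqref{eq:finite} holds, and the strong law of large numbers in $C[0,T]$ gives the first claim.

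In \eqref{eq:kin}, use the additional current $\eps_h=u-i_{ext}-\int v\,d\bar f$. All inputs are bounded by $4r$, so the proof of Lemma \ref{lem:exist} gives a solution. The process of degree $c$ now has drift exactly $c(A+ue_1)$, and converges to $X_c^u$ as $h\to0$. Dominated convergence and $u=\mathcal Tu$ give the second claim.
\end{proof}

Thus, in the setting of Theorem \ref{thm:main}, two currents that both vanish in the limit can drive the same large network, from the same initial state, to different average potentials within a fixed time.

\section{Sharp conditions on the degree distribution}\label{sec:sharp}
We now drop Assumption \ref{as:hopf} and allow any $g$ of unit mean. The necessity of both conditions below is shown by a single example,
\begin{equation}\label{eq:example}
a=2,\qquad F(v)=2v-v^3,\qquad i_{ext}=0,\qquad f_c^0=\delta_{(0,0)} .
\end{equation}
Here all neurons start at an unstable equilibrium, and remaining there is a solution of both equations.

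\subsection{Mean-field equation}

\begin{theorem}\label{thm:mf}
Equation \eqref{eq:mf} has a unique solution for every rule and datum in Assumption \ref{as:rule} if and only if
\begin{equation}\label{eq:M}
\int_1^\infty\log\frac1{\Pi(R)}\,\frac{dR}{R^2}=\infty,
\end{equation}
with the convention $\log(1/0)=\infty$. If \eqref{eq:M} holds, the solutions of \eqref{eq:kin} converge to this solution as $h\to0$. If it fails, example \eqref{eq:example} has a solution with $V(t)>0$ for all small $t>0$.
\end{theorem}

\begin{proof}
For $s\ge1$, let $q(s):=\sup\{R:\Pi(R)\ge e^{-s}\}$. This function is positive and nondecreasing, and
\[
\pi((q(s),\infty))\le e^{-s}\le\Pi(q(s)).
\]
By Fubini's theorem,
\[
\int_1^\infty\frac{ds}{q(s)}=\int_0^\infty\Big(\log\frac1{\Pi(R)}-1\Big)_+\frac{dR}{R^2}.
\]
The integrand on the right vanishes near $R=0$. So \eqref{eq:M} is equivalent to $\int_1^\infty ds/q(s)=\infty$.

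\emph{Sufficiency.} For two solutions with the same datum, put $D:=\langle c^{-1}|X_c^u-X_c^{\tilde u}|\rangle$. The field $A$ is Lipschitz on $K$, and $|u-\tilde u|\le\langle|X_c^u-X_c^{\tilde u}|\rangle$. Hence, for every $R$,
\[
\dot D\le C\langle|X_c^u-X_c^{\tilde u}|\rangle\le C\big(RD+\pi((R,\infty))\big).
\]
Where $0<D<1/e$, set $s=\log(1/D)$ and choose $R=q(s)$. This gives $\dot s\ge-C(1+q(s))$. Since $\int^\infty ds/(1+q)=\infty$, the function $s$ cannot descend from infinity in finite time. Therefore $D\equiv0$. The convergence of kinetic solutions follows from Lemma \ref{lem:exist}.

\emph{Necessity.} Consider \eqref{eq:example}, and let
\[
\mathcal C:=\{0\le w\le v\le\sqrt2,\ w\le1\},\qquad z:=v-w/2 .
\]
Checking the four edges shows that $\mathcal C$ is forward invariant for inputs $0\le u\le\sqrt2$. On $\mathcal C$ we have $0\le z\le v\le2z$, and
\[
\dot z=c\,(v/2-v^3+u)\ge c\,(z/4+u)\qquad\text{if }z\le1/4 .
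\]
Call a state \emph{active} if $z\ge1/4$. An active neuron remains active. If $u\ge e^{-s}/4$ from some time on, with $s\ge1$, a neuron of degree $c$ becomes active within the further time $(4/c)\log(1+e^s/4)\le4s/c$.

Let $s_k=2^k$ and $t_k:=\sum_{j\ge k}4s_{j+1}/q(s_j)$. If \eqref{eq:M} fails, the condensation test shows that $t_k$ is finite and tends to $0$. Consider the continuous inputs on $[0,1]$ such that
\[
0\le u\le\sqrt2,\qquad u(t)\ge e^{-s_k}/4\quad\text{for all }k\text{ and }t\ge t_k .
\]
They form a nonempty closed convex set. For any such input, the lower bound from time $t_{k+1}$ makes all degrees $c\ge q(s_k)$ active by time $t_k$. Hence $\mathcal Tu(t)\ge\Pi(q(s_k))/4\ge e^{-s_k}/4$ for $t\ge t_k$. So $\mathcal T$ preserves the set and has a fixed point in it. For this solution all potentials are nonnegative, and a positive fraction of the neurons is active at each $t\in(0,1]$.
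\end{proof}

The sufficiency proof is not tied to the product kernel. Consider $\dot X(\xi)=\int W(\xi,\xi_*)L(X(\xi),X(\xi_*))\,\mathbb P(d\xi_*)$, with states in a compact set, $L$ Lipschitz, and $W\ge0$ symmetric with integral $1$. Put $d(\xi):=\int W(\xi,\xi_*)\,\mathbb P(d\xi_*)$. By symmetry, $D=\int|X-\tilde X|\,d\mathbb P$ satisfies $\dot D\le C\int d\,|X-\tilde X|\,d\mathbb P$. Uniqueness then follows as above if the law of $d$ satisfies \eqref{eq:M}. This includes several brain regions coupled by a symmetric kernel $B_{ij}G(c,c_*)$.

\subsection{Kinetic equation}

\begin{theorem}\label{thm:kin}
Equation \eqref{eq:kin} has a unique solution for every rule and datum in Assumption \ref{as:rule}, and every $h\le h_0(r)$, if and only if
\begin{equation}\label{eq:K}
\int_0^1\frac{ds}{\Psi(s)}=\infty .
\end{equation}
If \eqref{eq:K} fails, then for every sufficiently small $h$ example \eqref{eq:example} has a solution with $V(t)>0$ for all small $t>0$.
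\end{theorem}

\begin{proof}
For two solutions with the same datum, let $D(t)$ be the integral over $[0,t]$ of the total variation norm of the difference of their partner laws. Markov evolutions do not increase this norm. By Duhamel's formula, $\|f_c-\tilde f_c\|_{TV}\le\min\{2,cD/h\}$. Hence $\dot D\le2\Psi(D/h)$, and \eqref{eq:K} implies $D\equiv0$ by Osgood's lemma.

Conversely, consider \eqref{eq:example} with $h\le1/6$. Interactions between states in $\mathcal C$ preserve $\mathcal C$. Indeed, $w'=(1-2h)w+hv\in[0,1]$, and the monotonicity of $v-hv^3$ on $[0,\sqrt2]$ gives $v'\le\sqrt2$ and $v'-w'\ge h(w-w^3)\ge0$.

We also have $z'=z+h(v/2-v^3+v_*)$. If $v\le1/\sqrt2$, then $z'\ge z$. Otherwise $z'\ge v/2+h(v/2-v^3)>1/4$, by concavity and evaluation at $v=1/\sqrt2$ and $v=\sqrt2$. So active neurons remain active. If $z\le1/4$, then $z'\ge(1+h/4)z+hv_*$. Thus one interaction with an active partner, followed by $n_0=n_0(h)$ arbitrary interactions, makes a neuron active.

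Let $p(t)$ be the probability that a partner is active. Suppose that $\int p\,dt\ge s$ over some time interval, and wait a further time $\tau=2s/\Psi(s)$. A neuron of degree $c$ meets an active partner in the first interval with probability at least $1-e^{-cs}$. If $c\ge1/\tau$, it independently has $n_0$ further interactions in the second interval with probability bounded below. So there is $\gamma_0=\gamma_0(h)\in(0,1)$ such that, from the end of the second interval, the active set has $\mathcal Q\bar f$-measure at least
\begin{equation}\label{eq:gain}
2\gamma_0\int_{c\ge1/\tau}\min\{1,cs\}\,\pi(dc)\ge2\gamma_0\Big(\Psi(s)-\frac s\tau\Big)=\gamma_0\Psi(s).
\end{equation}

Let $s_k=2^{-k}$, $p_k=\gamma_0\Psi(s_k)$, and
\[
t_k:=\sum_{j\ge k}\Big(\frac{s_j}{p_{j+1}}+\frac{2s_j}{\Psi(s_j)}\Big).
\]
The function $\Psi$ is nondecreasing, and $\Psi(s/2)\ge\Psi(s)/2$. So the series converges if \eqref{eq:K} fails. Consider the continuous curves $\bar f$ of probability measures on $\mathcal C$, defined on $[0,1]$, with $p(t)\ge p_k$ for all $k$ and $t\ge t_k$. They form a nonempty convex set, which is closed because the active set is closed. By \eqref{eq:gain}, $\mathcal Q$ preserves it. Schauder's theorem gives the required solution.
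\end{proof}

Condition \eqref{eq:K} holds whenever $g$ has finite variance. For a power tail, $\Psi(s)$ is of order $s\log(1/s)$ if $\alpha=3$, and of order $s^{\alpha-2}$ if $\alpha<3$. The following table records whether uniqueness holds for all rules and data.

\begin{center}
\begin{tabular}{lcc}
\hline
Degree distribution & Kinetic equation & Mean-field equation\\
\hline
Bounded support, Poisson-type or exponential tail & yes & yes\\
Stretched exponential or lognormal & yes & no\\
Power tail, $\alpha\ge3$ & yes & no\\
Power tail, $2<\alpha<3$ & no & no\\
\hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:discussion}
We have examined whether the passage from binary interactions to an aggregate evolution law, proposed in \cite{CGT}, can be carried out for nonlinear rules on an uncorrelated network. It gives a uniquely solvable equation for all FitzHugh--Nagumo rules and data exactly under condition \eqref{eq:M}. For power tails of finite variance, the obstruction goes beyond the lack of a finite moment closure. After a transversal crossing of a supercritical Hopf threshold, even the whole past of the distribution function does not determine the future average potential.

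The mechanism is an extreme form of the numerical observation in \cite{CGT} that better connected nodes spike earlier: the neurons of degree $c$ fire at a time of order $(\log c)/c$ after an arbitrary starting instant. It requires an individual neuron to be unstable under a constant input. If $\sup F'<1$, the flow of $A+ue_1$ is a contraction for every $u$, and the proof of Lemma \ref{lem:below} gives global uniqueness for every $g$. This explains why the phenomenon does not appear for a linear relaxation rule.

Some questions are not settled here. Theorem \ref{thm:main} concerns power tails with $\alpha>3$. For lognormal and stretched exponential tails we prove non-uniqueness only from an unstable equilibrium. We also do not identify the continuation selected as $h\to0$ by the kinetic equation without an additional current. Since noise shortens the delay of a single neuron \cite{BER}, we expect it to be one in which the hubs start firing at $t_H$.

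\end{document}
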